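# Establishing a square-root vocabulary law for parallel sampling in Masked Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine, up to logarithmic factors, how many parallel steps a masked diffusion model needs when its denoiser and its unmasking rule may both be adapted to the data. For sequences of length $n$ over $q$ symbols, the worst-case answer is $\min(n,\sqrt q)$. In particular, every distribution can be generated within total variation $\varepsilon$ in $O(\sqrt q\,\log^2 q\,\log^2 n/\varepsilon^2)$ steps. The sampler uses a uniformly random order, a fixed schedule, and a deterministic denoiser that is told which positions it is about to fill. After proving this for generic targets, we analyze two hard distributions. The first shows that no planner improves the exponent. The second shows that a random-order sampler needs of order $\min(q,n/\log^2 n)$ steps if the positions are hidden from the denoiser.

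## 1. Introduction

Masked Diffusion Models (MDMs) generate a sequence by gradually replacing mask symbols with tokens (Austin et al., 2021; Sahoo et al., 2024; Shi et al., 2024). Their appeal is that one evaluation of the network, called the denoiser, can fill many positions. These tokens are drawn independently, however, so correlations within a step are lost.

This loss is well understood when the denoiser returns the true conditional marginals. Building on Li & Cai (2025), Chen et al. (2025) and Lavenant & Zanella (2025) expressed it through the entropy profile of the data. The resulting step counts are governed by the total correlation or its dual, which can both be of order $n$. Linear or nearly linear lower bounds are known for samplers that rely on exact or approximate marginals (Feng et al., 2025; Chen et al., 2025; Chen & Wang, 2026). Sublinear numbers of rounds are possible for all targets if each round evaluates the marginals on many different inputs (Anari et al., 2024; 2025).

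A denoiser need not return the true marginals. Distillation retrains it for a short run (Deschenaux & Gulcehre, 2025; Hoogeboom et al., 2026), planners choose which positions to reveal (Kim et al., 2025), and some decoders show the network all the positions being filled (Zhang et al., 2025). Much less is known about the limits of these strategies. Kang et al. (2025) give a lower bound for any factorized model, but for a prescribed partition into steps. When the partition is random, the divergence between paths only bounds the output error from above (Amin et al., 2026). Latent inputs have been proposed to escape the factorization error (Hayakawa et al., 2025; Yoo et al., 2026), and an unrestricted latent makes one step sufficient. To our knowledge, the number of steps needed without such an input, for the best planner and the best denoiser, has remained open.

We show here that this number is $\min(n,\sqrt q)$ up to logarithms. The square root arises because a $k$-step sampler has two sources of randomness. The step at which a position is revealed carries up to $\log k$ nats. In addition, the tokens of a random block can be drawn independently from lists of roughly $k$ symbols without breaking the constraints of the data, which gives another $\log k$ nats. Together they reach $\log q$ when $k\approx\sqrt q$.

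We first prove the upper bound for generic targets. Its main ingredient is a decomposition of the law of a random block into product laws. A combinatorial relative is the generalized Sauer lemma of Daniely et al. (2015), which finds product sets in projections of large subsets of $[q]^n$. We combine the decomposition with the soft-covering method of Wyner (1975) and Han & Verdú (1993). We then study two hard targets, one built from list-recoverable codes (Guruswami & Indyk, 2001) and one from the shuffling task of Kang et al. (2025).

## 2. Preliminaries: Parallel sampling with factorized denoisers

Let $n,q\ge2$, and let $p$ be a distribution on $[q]^n$. Logarithms are natural unless a base is shown. We write $p(x_B\mid x_S)$ for the conditional law of the coordinates in $B$ given those in $S$.

A **$k$-step sampler** starts with every position masked. At step $t$:

1. A *planner* draws a set $B_t$ of masked positions. Its law may depend on the whole history of blocks and tokens.
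2. A *denoiser*, which is a deterministic function of the history and of $B_t$, returns a law $\nu_i$ on $[q]$ for each $i\in B_t$.
3. The tokens $X_i\sim\nu_i$, $i\in B_t$, are drawn independently and are never changed.

All positions must be revealed after step $k$. We put $S_t=B_1\cup\dots\cup B_t$ and call the output law $Q$. No computational restriction is imposed. The definition covers planners that rank positions by the confidence or entropy of predicted laws. It excludes remasking, and it excludes rules that look at a sampled token before deciding whether to keep it.

Let $K_\varepsilon(n,q)$ be the least $k$ such that every $p$ has a $k$-step sampler with $\mathrm{TV}(p,Q)\le\varepsilon$. Sequential sampling gives $K_\varepsilon\le n$.

A sampler is **random-order** if each $B_t$ is uniform among the sets of masked positions of a size $b_t$ determined by the history. It is moreover **blind** if the laws $\nu_i$ of all masked positions are computed before $B_t$ is drawn. The usual random-order MDM sampler is blind.

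We will use the entropy profile
$$h_m=\mathbb E_{S,j}\,H(X_j\mid X_S),\qquad X\sim p,$$
where $S$ is a uniform $m$-set and $j$ is uniform outside $S$. Since conditioning reduces entropy, $\log q\ge h_0\ge\dots\ge h_{n-1}\ge0$.

## 3. Few-step sampling: The product decomposition

Throughout this section, $a=\lceil\sqrt q\,\rceil$.

### 3.1 A random block as a mixture of products

**First, we attach a list to a single token**, using the construction behind slice sampling (Neal, 2003). Given $Y\sim\pi$ on $[q]$, draw $U$ uniformly in $(0,1)$ and form the level set $\{v:\pi(v)\ge U\pi(Y)\}$. If it has at most $a$ elements, call it $A$. Otherwise, let $A$ be a uniform $a$-element subset of it containing $Y$.

The point $(Y,U\pi(Y))$ is uniform under the graph of $\pi$. Hence $Y$ is uniform on the level set given the threshold, and therefore **$Y$ is uniform on $A$ given $A$**. If $Y$ has rank $\rho$ in decreasing order of $\pi$, then $|A|\ge\min(a,\rho)$. Thus
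$$\mathbb E\,\frac1{|A|\,\pi(Y)}\le\sum_{\rho=1}^q\frac1{\min(a,\rho)}\le a+\frac qa\le2a.\tag{1}$$

**Second, we attach lists to a whole block.** Fix integers $m\ge0$ and $b,g\ge1$ with $m+gb\le n$, an $m$-set $S$, and $x_S$ with $p(x_S)>0$.

Draw a *window* $(j_1,\dots,j_{gb})$ uniformly among sequences of distinct positions outside $S$. Independently for each $i\le b$, draw a *slot* $u_i$ uniformly in $\{(i-1)g+1,\dots,ig\}$. The block $B=\{j_{u_1},\dots,j_{u_b}\}$ is then a uniform $b$-set outside $S$. Until the final averaging, we keep $S$, $x_S$, the window and the slots fixed.

Let $X\sim p(\cdot\mid x_S)$ and $Y_u=X_{j_u}$. We build lists in the reverse order $A_b,\dots,A_1$. Once $A_{>i}$ has been built, set
$$\pi_i=\mathrm{Law}\big(Y_{u_i}\mid Y_{<u_i},A_{>i}\big),$$
and obtain $A_i$ from $(\pi_i,Y_{u_i})$ by the rule above, with fresh randomness.

We claim that, given $(A_{\ge i},Y_{<u_i})$, the tokens $Y_{u_i},\dots,Y_{u_b}$ are independent and uniform on their lists. For $i=b$ this is the single-token property. Suppose it holds for $i+1$. The list $A_i$ depends only on $(A_{>i},Y_{\le u_i})$ and fresh randomness, and $u_i<u_{i+1}$. So the later selected tokens keep their product law given $(A_{\ge i},Y_{\le u_i})$. Also, $Y_{u_i}$ is uniform on $A_i$ given $(A_{\ge i},Y_{<u_i})$. This proves the claim.

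Taking $i=1$, the law of $X_B$ given all the lists is
$$\nu=\bigotimes_{i=1}^b\mathrm{Unif}(A_i),\qquad\text{and so}\qquad\mathbb E\,\nu(x_B)=p(x_B\mid x_S).\tag{2}$$

**Third, we bound what the later lists reveal about a selected token.** Put $F_i=Y_{\le ig}$ and $\lambda_i=I(F_i;A_{>i})$, so that $\lambda_0=\lambda_b=0$. A list takes at most $q^a$ values. The chain rule therefore gives
$$\lambda_{i-1}\le I(F_{i-1};A_{>i})+a\log q=\lambda_i-I(F_i;A_{>i}\mid F_{i-1})+a\log q.$$
Summing over $i$ and applying the chain rule again,
$$\sum_{i=1}^b\ \sum_{u=(i-1)g+1}^{ig}I(Y_u;A_{>i}\mid Y_{<u})\le ba\log q.$$
The joint law of $(Y,A_{>i})$ does not depend on $u_i$. Averaging over the slots thus gains a factor $g$:
$$\mathbb E_{\rm slots}\sum_{i=1}^bI(Y_{u_i};A_{>i}\mid Y_{<u_i})\le\frac{ba\log q}{g}.\tag{3}$$

**Finally, we compare $\nu$ with the true law of the block.** Let $\kappa_i$ be the law of $Y_{u_i}$ given $Y_{u_1},\dots,Y_{u_{i-1}}$. Then
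$$L:=\frac{\nu(X_B)}{p(X_B\mid x_S)}=\prod_{i=1}^bG_iR_i,\qquad G_i=\frac1{|A_i|\,\pi_i(Y_{u_i})},\qquad R_i=\frac{\pi_i(Y_{u_i})}{\kappa_i(Y_{u_i})}.\tag{4}$$

**Lemma 3.1.** *For each $(S,x_S,B)$ as above, there is a random product law $\nu$ on $[q]^B$ with mean $p(\cdot\mid x_S)$ and the following property. If $S$ and $B$ are uniform, $X_S$ is drawn from $p$, and $X_B\sim\nu$, then $\Delta=(\log L-b\log(eg))_+$ satisfies*
$$\mathbb E\,\Delta\le b\left(\frac{4a\log q}{g}+h_m-h_{m+gb-1}\right).$$

*Proof.* Given $B$, draw the window and the slots from their conditional law and use (2). Averaging over a uniform $B$ restores their original law. By (4),
$$\Delta\le\sum_i\big(\log(G_i/g)\big)_++\sum_i(\log R_i-1)_+.$$
By (1), each term of the first sum has mean at most $\mathbb EG_i/g\le2a/g$.

For the second sum, note that $R\log R-R+1\ge R(\log R-1)_+$ for $R\ge0$. Integrating against $\kappa_i$ gives
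$$
\begin{aligned}
\mathbb E(\log R_i-1)_+&\le\mathbb E\,\mathrm{KL}(\pi_i\|\kappa_i)\\
&=H(Y_{u_i}\mid Y_{u_1},\dots,Y_{u_{i-1}})-H(Y_{u_i}\mid Y_{<u_i})+I(Y_{u_i};A_{>i}\mid Y_{<u_i}).
\end{aligned}
$$
After averaging over $S$, $X_S$ and the window, the entropy difference is $h_{m+i-1}-h_{m+u_i-1}\le h_m-h_{m+gb-1}$. The information terms are bounded by (3). We conclude with $2a+a\log q\le4a\log q$. ∎

### 3.2 Removing the latent variable

Lemma 3.1 gives an exact sampler whose denoiser is random. We now freeze that randomness and let the random order replace it. For $0<\varepsilon<1$, set
$$g=\left\lceil\frac{400\,a\log q\,\log n}{\varepsilon}\right\rceil,\qquad\gamma=\frac{\varepsilon}{300\log q}<\frac1{200}.$$

Let $m_t=|S_t|$ and $d_t=\min(m_{t-1},n-m_{t-1})$. The schedule has two kinds of steps:

- If $d_t<g/\gamma$, step $t$ is *sequential* and reveals one token from its true conditional law.
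- Otherwise, step $t$ is *parallel* and has size $b_t=\lfloor\gamma d_t/g\rfloor$. Since $gb_t\le n-m_{t-1}$, Lemma 3.1 applies.

Appendix A shows that
$$k\le\frac{10g}{\gamma}\log n,\qquad\sum_t\frac{b_t}{d_t}\le10\log n,\qquad\sum_t\frac{b_t}{d_t}\big(h_{m_{t-1}}-h_{m_{t-1}+gb_t-1}\big)\le3\gamma\log q.\tag{5}$$
Here and in the next proof, sums and products over $t$ run over the parallel steps.

**Theorem 3.2.** *The schedule above has $O(\sqrt q\,\log^2q\,\log^2n/\varepsilon^2)$ steps and does not depend on $p$. For every $p$ on $[q]^n$, there is a denoiser depending only on $(S_{t-1},x_{S_{t-1}},B_t)$ for which the random-order sampler satisfies $\mathrm{TV}(p,Q)\le\varepsilon$. Its output always lies in the support of $p$.*

*Proof.* For each possible input $(S,x_S,B)$ of a parallel step, draw one product law from Lemma 3.1, independently across inputs. Store these laws in a table. Each realization of the table is a deterministic denoiser. By (2), it almost surely never leaves the support of $p$. We bound its mean error.

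Generate the blocks by cutting a uniform permutation $\sigma$ at the times $m_t$. For $x$ in the support of $p$, let $L_t(x,\sigma)$ and $\Delta_t(x,\sigma)$ be the quantities of Lemma 3.1, evaluated with the table entry for $(S_{t-1},x_{S_{t-1}},B_t)$. Then
$$Q(x)=p(x)\,\mathbb E_\sigma\prod_tL_t.$$
For fixed $(x,\sigma)$, the $L_t$ are independent and have mean one. Define
$$\Xi=\sum_t\frac{\Delta_t}{d_t},\qquad W(x,\sigma)=\mathbf 1\{\Xi\le\tfrac12\}\prod_tL_t,\qquad\widetilde Q(x)=p(x)\,\mathbb E_\sigma W\le Q(x).$$

*The truncation removes little mass.* Independence, Lemma 3.1 and (5) give
$$1-\sum_x\mathbb E\widetilde Q(x)\le2\sum_t\frac1{d_t}\sum_xp(x)\,\mathbb E[L_t\Delta_t]\le2\left(\frac{40a\log q\log n}{g}+3\gamma\log q\right)\le\frac\varepsilon4.\tag{6}$$
The factor $L_t$ changes the law of $X_{B_t}$ from $p(\cdot\mid x_{S_{t-1}})$ to $\nu$, as the lemma requires.

*The truncated law has small variance.* Fix $x$ and take two independent orders $\sigma,\sigma'$. Let $J$ be the set of parallel steps with $S_{t-1}=S'_{t-1}$ and $B_t=B'_t$. These are exactly the steps at which the two orders read the same table entry.

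If $J$ is empty, then $W$ and $W'$ are independent. Otherwise, put $d=\max_{t\in J}d_t$. On $\{\Xi\le1/2\}$ we have $\sum_{t\in J}\Delta_t\le d/2$. Bounding $W'$ by $\prod_tL'_t$ and integrating out the entries that are not shared,
$$\mathbb E[WW']\le\mathbb E\Big[W\prod_{t\in J}L_t\Big]\le e^{d/2}\prod_{t\in J}(eg)^{b_t}.\tag{7}$$

We next bound the probability of a given nonempty $J$. Choose $t^*\in J$ with $d_{t^*}=d$. The sets $S_{t^*-1}$ and $S'_{t^*-1}$ agree with probability $\binom nd^{-1}\le2^{-d}$. Given this event, $\sigma'$ orders that set and its complement uniformly and independently.

Each of these two sides has some size $N\ge d$, and each block lies on one side. If the blocks of $J$ on a side have total size $u$, they all coincide with probability
$$\frac{(N-u)!}{N!}\prod b_t!\le\prod\left(\frac{eb_t}{N}\right)^{b_t}.$$
Here we used $N!/(N-u)!\ge(N!)^{u/N}\ge(N/e)^u$. Since $b_t\le\gamma d/g$ for $t\in J$,
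$$\Pr(J)\le2^{-d}\prod_{t\in J}(e\gamma/g)^{b_t}.\tag{8}$$

At most $2d$ parallel steps have $d_t\le d$. Moreover, $e^2\gamma\le1/24$ and $2^{-d}e^{d/2}\le e^{-d/6}$. Multiplying (7) by (8) and summing over $J$ gives
$$\mathrm{Var}\,\frac{\widetilde Q(x)}{p(x)}\le\sum_{d\ge g/\gamma}e^{-d/6}\left(1+\frac1{24}\right)^{2d}\le13\,e^{-g/(12\gamma)}\le\frac{\varepsilon^2}4.\tag{9}$$
The last step uses $g/(12\gamma)\ge6000/\varepsilon$.

*Conclusion.* We have $\mathrm{TV}(p,Q)\le\sum_x(p(x)-\widetilde Q(x))_+$ and $\mathbb E\widetilde Q(x)\le p(x)$. Hence (6) and (9) give
$$\mathbb E\,\mathrm{TV}(p,Q)\le\frac\varepsilon4+\sum_x\sqrt{\mathrm{Var}\,\widetilde Q(x)}\le\frac{3\varepsilon}4.$$
Some table therefore has the required accuracy. The number of steps is bounded in (5). ∎

## 4. Hard distributions

We now examine two targets, each uniform on a set of *valid* words. In both cases we show that a fast sampler must either produce invalid words or cover too few valid ones. For any set of words $\mathcal O$,
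$$1-\mathrm{TV}(p,Q)\le p(\mathcal O)+Q(\text{valid and outside }\mathcal O).\tag{10}$$

### 4.1 Lower bound for arbitrary planners

Put $\ell=\lceil\log_2q\rceil$, $r=\min(n,\lfloor\sqrt q\rfloor)$ and $M=4\ell r$. For $q$ above an absolute constant $q_0$, Appendix B provides maps $f_1,\dots,f_\ell:[q]\to[M]$ with two properties:

- **Balance.** Every fiber of every $f_c$ has at most $2q/M$ symbols.
- **List recovery.** If $1\le s\le M/4$ is an integer and $T_1,\dots,T_\ell\subseteq[M]$ have size at most $s$, then fewer than $2\ell s$ symbols $v$ satisfy $f_c(v)\in T_c$ for all $c$.

Split the positions into $\lceil n/r\rceil$ groups of size at most $r$. The *$c$-label* of token $x_i$ is the pair formed by the group of $i$ and $f_c(x_i)$. For each $c$ there are at most $8\ell n$ labels.

A word is valid if, for every $c$, its $n$ tokens have distinct $c$-labels. When a valid word is built token by token, earlier choices exclude at most $r\ell\cdot2q/M=q/2$ symbols. There are thus at least $(q/2)^n$ valid words.

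**Theorem 4.1.** *Let $q\ge q_0$ and $0<\delta<1/2$, and let $p$ be uniform on these valid words. Every $k$-step sampler with*
$$k\le\frac{\delta^2\min(n,\lfloor\sqrt q\rfloor)}{132\,\lceil\log_2q\rceil^5}$$
*satisfies $\mathrm{TV}(p,Q)\ge1-2\delta$.*

*Proof.* Set $s=\lceil32k\ell^3/\delta\rceil$. The assumption gives $s\le\delta r/(4\ell^2)\le M/4$.

For $i\in B_t$, let $Z_i^c$ be the $c$-label drawn and let $\nu_i^c$ be its law under $\nu_i$. Put $\mu_t^c=\sum_{i\in B_t}\nu_i^c$. Call position $i$ *rare* if $\nu_i^c(Z_i^c)<1/s$ for some $c$. For such a pair $(i,c)$, either
$$\mu_t^c(Z_i^c)<\frac2s\qquad\text{or}\qquad\sum_{j\in B_t\setminus\{i\}}\nu_j^c(Z_i^c)\ge\frac1s.\tag{11}$$

For given $t$ and $c$, the conditional expected number of positions of the first kind is the sum of those $\mu_t^c(z)$ that are below $2/s$. This is at most $16\ell n/s$. In total, the first kind contributes at most $16k\ell^2n/s$ in expectation.

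For the second kind, fix $c$. Expose the tokens step by step, in increasing order of position within each block. Let $\alpha_j$ be the conditional probability that token $j$ repeats a $c$-label already drawn in its block. Since $(1-\alpha)e^\alpha\le1$, the running product of the factors $\mathbf 1\{\text{no repeat at }j\}\,e^{\alpha_j}$ is a supermartingale. Therefore
$$\mathbb E\Big[\mathbf 1_{\rm valid}\sum_j\alpha_j\Big]\le\mathbb E\big[\mathbf 1_{\rm valid}\,e^{\sum_j\alpha_j}\big]\le1.$$
On a valid output the labels are distinct, so $\alpha_j=\sum_{i\in B_t,\,i<j}\nu_j^c(Z_i^c)$ for $j\in B_t$. The same argument applies in decreasing order of position. Adding the two orders and summing over $c$, the second kind contributes at most $2\ell s$ in expectation on valid outputs. Hence
$$\mathbb E[\mathbf 1_{\rm valid}\cdot\#\text{rare}]\le\frac{16k\ell^2n}{s}+2\ell s\le\frac{\delta n}{\ell}.\tag{12}$$

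Let $\mathcal O$ be the set of words produced by some run with at most $n/\ell$ rare positions. By (12) and Markov's inequality, the last term of (10) is at most $\delta$.

It remains to count $\mathcal O$. At most $s$ labels have probability at least $1/s$ under a given $\nu_i^c$. By list recovery, a token that is not rare lies in a list of fewer than $2\ell s$ symbols determined by $\nu_i$. Since the denoiser is deterministic, a run can be reconstructed from:

- the step of each position, with at most $k^n$ choices;
- the set of rare positions, with at most $2^n$ choices;
- the rare tokens, with at most $q^{n/\ell}\le2^n$ choices;
- the indices of the other tokens in their lists, with at most $(2\ell s)^n$ choices.

It follows that $p(\mathcal O)\le(16k\ell s/q)^n$. The bounds on $k$ and $s$ give $16k\ell s\le\delta r^2\le\delta q$, so $p(\mathcal O)\le\delta$. Now apply (10). ∎

Combining Theorems 3.2 and 4.1, for every fixed $0<\varepsilon<1$ there are constants $c_\varepsilon,C_\varepsilon>0$ such that, for all $n,q\ge2$,
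$$\boxed{\;c_\varepsilon\,\frac{\min(n,\sqrt q)}{\log^5q}\ \le\ K_\varepsilon(n,q)\ \le\ \min\!\big(n,\ C_\varepsilon\sqrt q\,\log^2q\,\log^2n\big).\;}$$
The case $q<q_0$ is absorbed into $c_\varepsilon$. In particular, $q=n^{\alpha+o(1)}$ gives $K_\varepsilon=n^{\min(1,\alpha/2)+o(1)}$.

### 4.2 Lower bound for blind denoisers

The denoiser of Theorem 3.2 sees the block. We now show that, in random order, this input is necessary.

Let $n\ge3$ and $q'=\min(q,\lfloor n/\log^2n\rfloor)$. Split the positions into groups of size $q'$ and at most one smaller group. A word is valid if each group $G$ carries a permutation of $\{1,\dots,|G|\}$. Since $q'\log q'\le n$, the number of valid words is at least
$$(q'!)^{n/q'-1}\ge(q'/e^2)^n.$$

Call a partial word *legal* if it extends to a valid one. For a blind sampler, let $\theta_t$ be the average of $1-\max_v\nu_i(v)$ over all positions masked before step $t$. Both $b_t$ and $\theta_t$ are determined by the history. Appendix C proves that, from a legal state,
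$$\Pr(\text{the next state is legal}\mid\text{history})\le\exp\left(-\frac{b_t(b_t-1)\theta_t}{16n}\right).\tag{13}$$

**Theorem 4.2.** *For every $0<\delta<1/3$ there is $c>0$ such that, for this target, every blind random-order sampler with $k\le cq'$ satisfies $\mathrm{TV}(p,Q)\ge1-3\delta$.*

*Proof.* By (13), the indicator of legality multiplied by $\exp\big(\sum_tb_t(b_t-1)\theta_t/(16n)\big)$ is a supermartingale along the run. Outside an event of probability $\delta$, a valid run therefore has
$$\sum_tb_t(b_t-1)\theta_t\le16n\log(1/\delta).$$
By Cauchy–Schwarz and $\theta_t\le1$, it then satisfies
$$\sum_tb_t\theta_t\le N_0:=k+4\sqrt{kn\log(1/\delta)}.$$

Choose a mode of each $\nu_i$ by a fixed rule. The number of tokens drawn at step $t$ that differ from their mode has conditional mean $b_t\theta_t$. Stop counting before the sum of these means exceeds $N_0$, and apply Markov's inequality. Outside a further event of probability $\delta$, a valid run has at most $N_0/\delta$ such tokens.

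Let $\mathcal O$ be the set of valid words produced by runs with at most $N_0/\delta$ non-modal tokens. Such a run is determined by the step of each position, the set of non-modal positions, and their values. Thus $|\mathcal O|\le(2k)^nn^{N_0/\delta}$.

Since $k\le cn/\log^2n$, we have $n^{N_0/\delta}\le e^n$ when $c$ is small in terms of $\delta$. Then $p(\mathcal O)\le(2e^3c)^n\le\delta$, after decreasing $c$ if necessary. Apply (10). ∎

For $q=n^{\alpha+o(1)}$ with $0<\alpha\le1$, blind random-order samplers thus need at least $n^{\alpha-o(1)}$ steps. Showing the block to the denoiser reduces this to $n^{\alpha/2+o(1)}$.

## 5. Conclusions

The worst-case cost of generating a sequence by independent, irrevocable token draws is $\min(n,\sqrt q)$ steps, up to logarithms. A polynomial speedup for all targets is therefore possible precisely when the vocabulary is polynomially smaller than $n^2$. A uniformly random order attains the optimal exponent, provided that the denoiser knows which positions will be filled together. That information can be supplied by marking those positions with a second mask symbol.

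These results concern expressivity. The upper bound uses an unrestricted table and large constants, and it does not show that a small network can represent or learn the required denoiser. The lower bounds hold for every network size and training method within the model of Section 2. The exact logarithmic factors and the optimal dependence on $\varepsilon$ remain open.

## Appendix A. Estimates for the schedule

We prove (5). There are at most $2g/\gamma+2$ sequential steps. Every parallel step satisfies
$$\frac{\gamma d_t}{2g}\le b_t\le\frac{\gamma d_t}{g}.$$
If it starts at $m\le n/2$, it multiplies $m$ by at least $e^{\gamma/(4g)}$. If it starts at $m>n/2$, it multiplies $n-m$ by at most $e^{-\gamma/(2g)}$ and leaves it positive. There are thus at most $6(g/\gamma)\log n$ parallel steps. This proves the first bound in (5). The second follows from $b_t/d_t\le\gamma/g$.

For the third, expand each entropy difference into the nonnegative increments $h_u-h_{u+1}$. Fix $u$ and put $d=\min(u,n-u)$. This increment occurs in the term of step $t$ only if
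$$m_{t-1}\le u<m_{t-1}+gb_t-1.$$
For such a step, $|d-d_t|\le gb_t\le\gamma d_t$, so $d/(1+\gamma)\le d_t\le d/(1-\gamma)$.

The corresponding intervals $(m_{t-1},m_t]$ are disjoint and lie within distance $\gamma d/(1-\gamma)$ of $u$. Their total length is at most $2\gamma d/(1-\gamma)$. The coefficient of $h_u-h_{u+1}$ is therefore at most
$$\frac{2\gamma(1+\gamma)}{1-\gamma}\le3\gamma.$$
The increments sum to at most $\log q$, which proves the third bound.

## Appendix B. Existence of the maps in Section 4.1

Choose all values $f_c(v)$ independently and uniformly in $[M]$.

The size of a fiber is binomial with mean $q/M\ge\sqrt q/(4\ell)$. By the Chernoff bound, balance fails with probability at most $\ell M\exp(-\sqrt q/(12\ell))$. This tends to zero as $q\to\infty$, uniformly in $n$.

For list recovery, take $q$ large enough that $M\le q$. It suffices to consider sets $T_c$ of size exactly $s$, and there are at most $q^{\ell s}$ choices of them. A given symbol satisfies all $\ell$ conditions with probability $(s/M)^\ell\le4^{-\ell}\le q^{-2}$. A union bound over the sets $T_c$ and over collections of $2\ell s$ symbols bounds the failure probability by
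$$\sum_{s\ge1}q^{\ell s}\,q^{2\ell s}\,q^{-4\ell s}\le\frac2q.$$
Both properties therefore hold with positive probability for $q\ge q_0$.

## Appendix C. Proof of Eq. (13)

We use two standard facts about negative association (Joag-Dev & Proschan, 1983; Dubhashi & Ranjan, 1998). The membership indicators of a uniform subset of fixed size are negatively associated. So are the bin loads produced by independent balls, which need not be identically distributed. For either family, consider nonnegative functions of disjoint groups of variables that are all nondecreasing or all nonincreasing. The expectation of their product is at most the product of their expectations.

Drop the index $t$ and assume $b\ge2$, since otherwise there is nothing to prove. Suppose that $N$ positions are masked. Call a pair (group, symbol) *free* if that group still needs that symbol. A legal state has exactly $N$ free pairs. Regard each $\nu_i$ as a law on pairs. Because the sampler is blind, we may first draw independent $Y_i\sim\nu_i$ at all masked positions, and then draw $B$ independently.

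Let $D$ be the number of free pairs that do not appear in $Y$. For a free pair $v$, let $\omega_v$ be the probability that it does not appear, and put $\mu_v=\sum_i\nu_i(v)$. Thus $\mathbb ED=\sum_v\omega_v$.

**Noise in the denoiser forces $D$ to be large.** Call position $i$ *good* if $Y_i$ is free and appears nowhere else. The number $D$ equals the number of non-free draws plus the number of repeated free draws, where the first occurrence of each pair is not counted. Hence at least $N-2D$ positions are good.

Let $Y_i'$ be an independent copy of $Y_i$. If $Y_i'$ is free and absent from the other positions, then it either is absent from $Y$ or equals $Y_i$. Therefore
$$\Pr(i\text{ is good})\le\sum_v\nu_i(v)\omega_v+\max\nu_i.$$
Summing over $i$ gives
$$N\theta\le2\,\mathbb ED+\sum_v\mu_v\omega_v.$$
We have $\mu_v\omega_v\le\omega_v+(\mu_v-1)_+$. Since $\sum_v\mu_v\le N$ and $\omega_v\ge1-\mu_v$,
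$$\sum_v(\mu_v-1)_+\le\sum_v(1-\mu_v)_+\le\mathbb ED.$$
It follows that $\mathbb ED\ge N\theta/4$.

**A random block detects the conflicts.** Given $Y$, take each non-free draw as a singleton, and pair up positions holding the same free pair. This gives at least $D/2$ disjoint sets, none of which may be contained in $B$ if the next state is to be legal. Each is contained in $B$ with probability at least
$$\rho=\frac{b(b-1)}{N(N-1)}.$$
Negative association of the indicators of $B$ gives $\Pr(\text{legal}\mid Y)\le e^{-\rho D/2}$. Negative association of the bin loads then gives
$$\Pr(\text{legal})\le\prod_v\Big(1-(1-e^{-\rho/2})\,\omega_v\Big)\le e^{-\rho\,\mathbb ED/4}\le\exp\left(-\frac{b(b-1)\theta}{16n}\right).$$
This is (13). ∎
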